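# Stagnation Time of Common Proximal Methods for ℓ₁-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

On the LASSO problem with a small regularization parameter, ADMM, ISTA, FISTA and cyclic coordinate descent (CD) can spend most of their iterations in apparent stagnation before local linear convergence sets in. We analyze this phase for Gaussian compressed sensing with $m$ measurements, $n\gg m$ unknowns, and any sparsity up to the recovery threshold. ISTA and ADMM follow the same deterministic curve, which gives their iteration counts with the exact leading constant. For a broad class of signals we obtain the trajectory of FISTA in closed form. It overshoots the solution repeatedly and attains its worst-case bound, constant included. CD needs fewer passes than ISTA by a factor $(n/m)^{1-o(1)}$.

## 1 Introduction

A standard way to recover a sparse vector from few measurements is to solve the LASSO problem [Tibshirani, 1996]

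$$\min_{x\in\mathbb R^n}F(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $n>m$, and $\|\cdot\|$ is the Euclidean norm. Building on [Boley, 2013], [Tao *et al.*, 2015] compared ADMM, ISTA, FISTA and CD on this problem. They showed that each method ends in a regime of linear convergence, and they traced the earlier stagnation to regimes of small constant steps. In their experiments the stagnation often accounts for nearly all of the cost. In one instance ISTA enters its final regime at iteration 9273 out of 9390, and CD at pass 377 out of 383. Their eigenanalysis does not predict these numbers.

Later work has left this question open. Identification theory gives local rates and upper bounds on the identification time [Liang *et al.*, 2014; Díaz *et al.*, 2026]. Slow regions in conic programming are studied in [Kang and Yang, 2026]. Fast global rates are known when the method is changed by continuation, constraints or restarts [Xiao and Zhang, 2013; Oymak *et al.*, 2018; Roulet *et al.*, 2020]. Exact average-case results cover quadratic objectives [Paquette *et al.*, 2023], or a number of iterations that stays fixed as the dimension grows [Celentano *et al.*, 2020]. For cyclic CD with unit columns, the general bound of [Sun and Hong, 2015] is worse than the bound for ISTA by a factor of order $\|A\|^2\log^2n$. The favorable comparison in [Saha and Tewari, 2013] needs a sign condition on $A^TA$ that Gaussian matrices violate.

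We determine the length of the stagnation in the random model used by [Tao *et al.*, 2015], in the limit $n/m\to\infty$. Let $A$ have independent $N(0,1/m)$ entries, let the signal $\xi$ have $s$ nonzeros, and put $\gamma^2=m/(2\log(n/m))$. If $\lambda$ is small and no nonzero entry of $\xi$ is below $\|\xi\|/\gamma$ in magnitude, then ISTA enters its final regime after

$$(1+o(1))\;\frac nm\cdot\frac{\gamma\|\xi\|+\|\xi\|_1}{\lambda(\gamma^2-s)}\tag{2}$$

iterations. The pole $s=\gamma^2$ is the recovery threshold of [Donoho and Tanner, 2009]. For ADMM, the factor $n/m$ is replaced by the penalty parameter. Theorem 3.3 proves this, and gives the whole trajectory for general signals. Theorem 3.6 gives the trajectory of FISTA when $s=o(\gamma^2)$ or the nonzeros have equal magnitude. Theorem 4.3 determines the count for CD up to a power of $\log(n/m)$.

Section 2 reduces (1) to a deterministic problem on the support of $\xi$. Section 3 treats ADMM, ISTA and FISTA, and Section 4 treats CD. Section 5 compares the results with published iteration counts, and Section 6 concludes.

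## 2 Preliminaries

### 2.1 The Model and the Iterations

Let $b=A\xi+\epsilon$, with $A$ as above and with $\xi$ and $\epsilon$ deterministic. By scaling we take $\|\xi\|=1$. Let $S$ be the support of $\xi$, and set

$$L=\|A\|^2,\quad \ell=\log\frac nm,\quad \gamma=\sqrt{\frac m{2\ell}},\quad \theta=\frac s{\gamma^2},\quad \mu=\lambda\gamma,\quad |||p|||=\|p\|+\frac{\|p\|_1}\gamma .$$

Throughout, we consider a sequence of problems such that, for a fixed $\eta>0$,

$$n/m\to\infty,\qquad \mu\to0,\qquad \theta+\|\epsilon\|^2/\mu^2\le1-\eta.\tag{3}$$

There is no lower bound on $\lambda$ when $\epsilon=0$. Since $1\le s<\gamma^2$, we have $m\to\infty$, $s=o(m)$ and $\log n\le m$.

All results hold with probability tending to one. Probability enters only in Lemmas 2.1 and 2.3. The letters $c,C$ denote positive constants that depend only on $\eta$. We write $A_j$ for column $j$ and $x_S$ for $x$ with its entries outside $S$ set to zero. The shrinkage operator is $\mathrm{Shr}_t(v)=\mathrm{sign}(v)(|v|-t)_+$, applied entrywise.

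All methods start at zero. ISTA and FISTA are

$$x^{[k+1]}=\mathrm{Shr}_{\lambda/L}\big(v-\nabla f(v)/L\big),\qquad v=x^{[k]}+\tau^{[k]}(x^{[k]}-x^{[k-1]}).$$

For ISTA, $\tau^{[k]}=0$. For FISTA, $\tau^{[k]}=(t^{[k]}-1)/t^{[k+1]}$, where $t^{[0]}=t^{[1]}=1$ and $t^{[k+1]}=\frac12\big(1+\sqrt{1+4(t^{[k]})^2}\big)$ for $k\ge1$. By [Beck and Teboulle, 2009, Lemma 2.3], for every $p$,

$$F(x^{[k+1]})-F(p)\le\tfrac L2\big(\|v-p\|^2-\|x^{[k+1]}-p\|^2\big).\tag{4}$$

ADMM with penalty $\rho$ maps $(x,u)$ to $(x^+,u^+)$, where

$$\bar x=(A^TA+\rho I)^{-1}\big(A^Tb+\rho(x-u)\big),\quad x^+=\mathrm{Shr}_{\lambda/\rho}(\bar x+u),\quad u^+=u+\bar x-x^+ .$$

One pass of CD minimizes $F$ exactly over the coordinates $1,\dots,n$ in turn.

Let $x^*$ be the solution of (1), which we show below to be unique. We use two iteration counts:

- $K(\delta)$ is the first index from which $\|x^{[k]}-x^*\|\le\delta$ always holds.
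- $K_{\rm fin}$ is the first index from which the flag vector $\mathrm{sign}(x^{[k]})$ always equals $\mathrm{sign}(x^*)$. This is the start of the final regime.

### 2.2 Properties of the Matrix

For a standard normal $g$, let

$$\psi(t)=\mathbb E\,\mathrm{Shr}_t(g)^2=\sqrt{2/\pi}\;e^{-t^2/2}\int_0^\infty u^2e^{-tu-u^2/2}\,du .$$

The integral shows that $\psi(0)=1$ and that, for $t\ge0$,

$$\psi(t)\asymp(1+t)^{-3}e^{-t^2/2},\qquad \psi(t)\le e^{-t^2/2},\qquad 0\le-\psi'(t)/\psi(t)\le t+2.\tag{5}$$

In particular $n\psi(\sqrt{2\ell})=o(m)$.

Write $A^TA=\Lambda+U$, with $\Lambda$ lower triangular and $U$ strictly upper triangular. Let $E$ be the span of $\epsilon$ and the columns of $A_S$. An *interval* is a set of consecutive column indices. Part (d) below is a sharp form of the $\ell_1$ quotient property [Gluskin, 1989; Wojtaszczyk, 2010].

**Lemma 2.1** *The following hold, with $o(1)$ terms uniform in the vectors involved.*

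(a) *$L=(1+o(1))n/m$, $\|A_S^TA_S-I\|=o(1)$, and $c\le\|A_j\|\le C$ for all $j$.*

(b) *There is an absolute constant $C_0$ such that, for all intervals $I$, all $t\ge0$ and all unit vectors $r$,*
$$\Big|\,\|\mathrm{Shr}_{t/\sqrt m}(A_I^Tr)\|-\sqrt{|I|\psi(t)/m}\,\Big|\le C_0 .$$

(c) *If $r\in E$ and $z_S=0$, then $|\langle r,Az\rangle|\le\|r\|\big(\|z\|_1/\gamma+o(1)\|z\|\big)$.*

(d) *If $I$ is an interval with $|I|\ge n/\ell$, then every $y\in\mathbb R^m$ equals $Az$ for some $z$ supported on $I$ with $\|z\|_1\le(1+o(1))\gamma\|y\|$ and $\|z\|\le o(1)\|y\|$.*

(e) *For all $p,q$, we have $|p^T\Lambda q|+|p^TUq|\le C|||p|||\,|||q|||$, and hence $\|Ap\|\le C|||p|||$. Also $\|\Lambda_{JJ}\|\le C$ for intervals $J$ with $|J|\le2C_1m$, where $C_1=\lceil(1+C_0)^2\rceil$.*

(f) *For all $d$, we have $|||d|||\le C\big(\|Ad\|+\|d_{S^c}\|_1/\gamma\big)$.*

**Proof.** Part (a) follows from the standard bounds on Gaussian singular values and chi-square tails, using $n\le e^m$. These, and the concentration inequalities named below, can be found in [Vershynin, 2018].

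Let $G$ be a standard Gaussian matrix with $d$ rows, and let $\varphi$ be 1-Lipschitz. With probability at least $1-2e^{-u^2}$,

$$\sup_{\|r\|=1}|\varphi(G^Tr)-\mathbb E\varphi(G^Tr)|\le C(\sqrt d+u).\tag{6}$$

We recall the argument, which is from [Schechtman, 2006]. For unit vectors $r,r'$, the vectors $G^T(r+r')$ and $G^T(r-r')$ are independent. Given the first, $\varphi(G^Tr)-\varphi(G^Tr')$ is an odd 1-Lipschitz function of the second. It is therefore sub-Gaussian with parameter $\|r-r'\|$, and Dudley's tail bound gives (6).

For $\varphi=\|\mathrm{Shr}_t(\cdot)\|$ on $\mathbb R^M$, the variance is at most 1, so the mean is within 1 of $\sqrt{M\psi(t)}$.

(b) Apply (6) with $d=m$ and $u=3\sqrt m$ to all intervals and to all multiples $t$ of $1/n$ in $[0,n]$. Both terms in (b) are $\sqrt{n/m}$-Lipschitz and nonincreasing in $t$, and both are bounded at $t=n$. This extends the bound to all $t$.

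(c) The space $E$ is independent of $A_{S^c}$ and has dimension $o(m)$. Apply (6) on $E$ with $t=\sqrt{2\ell}$ and $u=m^{1/4}$. This gives $\|\mathrm{Shr}_{1/\gamma}(A_{S^c}^Tr)\|=o(1)$ for unit $r\in E$, which implies (c).

(d) Take $t^2=2(\ell-\sqrt\ell)$ and $t'=t/\sqrt m=(1-o(1))/\gamma$. By (5) and (b), there is $R\to\infty$ such that $v=\mathrm{Shr}_{t'}(A_I^Tr)$ has norm at least $R$ for every unit $r$. Then

$$\langle r,A_Iv\rangle=t'\|v\|_1+\|v\|^2\ge t'\|v\|_1+R\|v\|.$$

So the convex set $A_I\{z:t'\|z\|_1+R\|z\|\le1\}$ has support function at least 1 on the unit sphere. It therefore contains the unit ball.

(e) For fixed unit $p,q$, each of $p^T\Lambda q$ and $p^TUq$ is an average of $m$ independent Gaussian quadratic forms $g^TMg$, with $\|M\|_F\le1$ and $|\mathrm{tr}\,M|\le1$. By the Hanson–Wright inequality, its absolute value exceeds $1+u$ with probability at most $2e^{-cmu}$, for $u\ge1$.

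Let $N=\lceil\gamma^2\rceil$. Since $N\log(en/N)\le Cm$, a union of $\frac14$-nets for the unit vectors on all supports of size $N$ has at most $e^{Cm}$ points. The same is true for intervals of length at most $2C_1m$. A union bound shows that both bilinear forms are bounded by $C$ on such unit vectors. Finally, sort the entries of any $p$ by magnitude and cut them into blocks of size $N$. The norms of the blocks sum to at most $\|p\|+\|p\|_1/\sqrt N\le|||p|||$.

(f) By [Gordon, 1988], if a set of unit vectors has Gaussian width $w$, then $\|Gz\|\ge\sqrt{d-1}-w-u$ on that set with probability at least $1-e^{-u^2/2}$. The unit vectors with $\|z\|_1\le\gamma/2$ have width at most

$$\tfrac12\gamma\sqrt{2\ell}+\sqrt{n\psi(\sqrt{2\ell})}=(\tfrac12+o(1))\sqrt m .$$

Let $\Pi$ project onto the orthogonal complement of the range of $A_S$. Gordon's bound for $\Pi A_{S^c}$ gives $\|z\|\le3\|\Pi Az\|+2\|z\|_1/\gamma$ whenever $z_S=0$. For $z=d_{S^c}$ we have $\Pi Az=\Pi Ad$, which bounds $|||z|||$. By (a) and (e), $|||d_S|||\le2\|d_S\|\le C(\|Ad\|+|||z|||)$. □

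### 2.3 Optimality Condition and Uniqueness

Let $x^*$ be a solution, $F^*=F(x^*)$ and $r^*=b-Ax^*$. The optimality condition $A^Tr^*\in\lambda\,\partial\|x^*\|_1$ gives

$$F(x)-F^*=\tfrac12\|A(x-x^*)\|^2+B(x),\qquad B(x)=\lambda\|x\|_1-\langle r^*,Ax\rangle\ge0.\tag{7}$$

Note that $B(x)=0$ if $\mathrm{sign}(x)=\mathrm{sign}(x^*)$.

**Lemma 2.2** *The solution is unique and has at most $2\gamma^2$ nonzeros. Moreover $\|r^*\|\le\mu$, $|||x^*-\xi|||\le C\mu$, and for all $x$,*

$$|||x-x^*|||\le C\big(\|A(x-x^*)\|+B(x)/\mu\big).\tag{8}$$

**Proof.** Let $x^\circ$ minimize $F$ among vectors supported on $S$, and let $r^\circ\in E$ be its residual. The component of $r^\circ$ in the range of $A_S$ has norm at most $(1+o(1))\lambda\sqrt s$. The orthogonal component has norm at most $\|\epsilon\|$. By (3), $\|r^\circ\|\le(1-3c_1)\mu$ with $c_1=\eta/9$. It follows that $|||x^\circ-\xi|||\le C\mu$.

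Put $d=x^*-x^\circ$ and $z=d_{S^c}$. The optimality of $x^\circ$ and Lemma 2.1(c) give

$$0\ge F^*-F(x^\circ)\ge\tfrac12\|Ad\|^2+\lambda\|z\|_1-\langle r^\circ,Az\rangle\ge\tfrac12\|Ad\|^2+3c_1\lambda\|z\|_1-o(\mu)\|z\|.$$

Bounding $\|z\|$ by Lemma 2.1(f), we get $\frac12\|Ad\|^2+2c_1\lambda\|z\|_1\le o(\mu)\|Ad\|$. Hence $\|r^*-r^\circ\|=o(\mu)$ and $|||d|||=o(\mu)$. This proves the bounds on $r^*$ and $x^*-\xi$.

Let $J$ be the set of $j\notin S$ with $|A_j^Tr^*|>(1-c_1)\lambda$. Pair $A^Tr^*$ with its sign vector on $J$, using Lemma 2.1(c) for $r^\circ$ and Lemma 2.1(e) for $r^*-r^\circ$:

$$(1-c_1)\lambda|J|\le(1-3c_1)\lambda|J|+o(\mu)\big(\sqrt{|J|}+|J|/\gamma\big).$$

Thus $|J|=o(\gamma^2)$. The support of $x^*$ lies in $S\cup J$.

For any $x$, the $\ell_1$ norm of $x-x^*$ outside $S\cup J$ is at most $B(x)/(c_1\lambda)$. On $J$ it is at most $o(\gamma)\|x-x^*\|$. Now Lemma 2.1(f) gives (8), and (8) implies uniqueness. □

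To locate the final regime we need strict complementarity with a margin. For this purpose only, we will assume

$$\min_{j\in S}|\xi_j|/\mu\to\infty.\tag{9}$$

**Lemma 2.3** *Under (9), every $j$ satisfies $|x_j^*|\ge\delta_*$ or $|A_j^Tr^*|\le\lambda-\delta_*$, where $\delta_*=c\lambda/n^2$.*

**Proof.** For $j\in S$, use Lemma 2.2. For $j\notin S$, let $r^{(j)}$ be the optimal residual when column $j$ is deleted. It is independent of $A_j$, so $A_j^Tr^{(j)}$ is conditionally a centered Gaussian. Its absolute value is within $\lambda/n^2$ of $\lambda$ with probability at most $C/n^2$. We may assume that this happens for no $j$.

If $|A_j^Tr^{(j)}|<\lambda$, then $r^*=r^{(j)}$ and we are done. Otherwise, note that $r^*$ is the optimal residual of the deleted problem with data $b-A_jx_j^*$. The optimal residual is the projection of the data onto the dual feasible set, so it is nonexpansive in the data. Therefore $\lambda/n^2\le|A_j^T(r^{(j)}-r^*)|\le\|A_j\|^2|x_j^*|$. □

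### 2.4 The Reduced Objective

Define

$$\mathcal F(x)=\frac{F(x)-F^*}\mu,\qquad \Phi(x)=\|A(x-\xi)\|+\frac{\|x\|_1-\|\xi\|_1}\gamma .$$

For $x$ supported on $S$, define the deterministic function

$$V(x)=\|x-\xi\|+\frac{\|x\|_1-\|\xi\|_1}\gamma,$$

which is convex and 2-Lipschitz.

The next lemma describes the mechanism of stagnation. Any error on $S$ can be hidden from the residual by a vector of negligible Euclidean length. The $\ell_1$ cost of doing so is $\gamma$ times the length of the error.

**Lemma 2.4** *Uniformly on bounded sets:*

(a) *$\mathcal F(x)\ge\Phi(x)-o(1)$ and $\Phi(x)\ge V(x_S)-o(1)$. If $Ax=A\xi$, then $\mathcal F(x)=\Phi(x)+o(1)$.*

(b) *Every $x$ supported on $S$ has a "lift" $p$ with $Ap=A\xi$, $\|p-x\|=o(1)$ and $\Phi(p)\le V(x)+o(1)$.*

**Proof.** Lemma 2.2 gives $F^*=\lambda\|\xi\|_1+O(\mu^2)$. The claims about $\mathcal F$ follow from $\|\epsilon\|\le\mu$ and $t^2/2\ge\mu t-\mu^2/2$. Pairing $A(x-\xi)$ with a unit vector of $E$ along $A(x_S-\xi)$, and using Lemma 2.1(a,c), gives

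$$\|A(x-\xi)\|\ge\|x_S-\xi\|-\|x_{S^c}\|_1/\gamma-o(1).$$

This completes (a). For (b), take $p=x+z$, where $Az=A(\xi-x)$ as in Lemma 2.1(d). □

## 3 Stagnation of ADMM, ISTA and FISTA

### 3.1 The Limit Curve

Define $e(t)$ by

$$\dot e=-\mathrm{Shr}_{1/\gamma}(e/\|e\|),\qquad e(0)=\xi,\tag{10}$$

up to the time $T$ at which it reaches zero, and put $e=0$ afterwards. Let $X(t)=\xi-e(t)$. The curve $X$ is supported on $S$ and is 1-Lipschitz.

**Lemma 3.1** *For $t\ne T$ we have $-\dot X\in\partial V(X)$. For $t\le T$ we have $\|e(t)\|\ge\frac\eta2(T-t)$. Finally,*

$$1+\frac{\|\xi\|_1}\gamma\;\le\;T\;\le\;\frac{1+\|\xi\|_1/\gamma}{1-\theta},\tag{11}$$

*with equality on the right if $\min_{j\in S}|\xi_j|\ge1/\gamma$.*

**Proof.** Before time $T$, each $e_j$ keeps its sign, and both $|e_j|$ and $\|e\|$ are nonincreasing. The quantity $|e_j|-\|e\|/\gamma$ is nondecreasing wherever it is negative. So once it is nonnegative, it stays so. Hence $X_j\ne0$ implies $|e_j|\ge\|e\|/\gamma$ and $\mathrm{sign}(X_j)=\mathrm{sign}(e_j)$. It follows that

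$$e/\|e\|-\mathrm{Shr}_{1/\gamma}(e/\|e\|)\in\gamma^{-1}\partial\|X\|_1,$$

which is the stated inclusion. After time $T$ it holds because $\|\mathrm{sign}(\xi)\|/\gamma=\sqrt\theta<1$.

For $t<T$, (10) gives

$$-\frac d{dt}|||e|||=\sum_{j\in S}\Big(\frac{e_j^2}{\|e\|^2}-\frac1{\gamma^2}\Big)_+\in[1-\theta,\,1].$$

The sum equals $1-\theta$ at all such times if $\min_{j\in S}|\xi_j|\ge1/\gamma$. Integrate, and use $|||e|||\le2\|e\|$. □

### 3.2 ADMM and ISTA

To treat the two methods together, put $\rho=L$ and $u^{[k]}=u^*=0$ for ISTA. For ADMM, put $u^*=A^Tr^*/\rho$. We assume

$$\chi:=L/\rho\ge1,\qquad \mu\chi^2\to0,\tag{12}$$

which is automatic for ISTA. In this subsection $h=\mu/\rho$. Note that $h\to0$ and $\|u^*\|\le\chi\mu\to0$. Let

$$D_k(p,q)=\|x^{[k]}-p\|^2+\|u^{[k]}-q\|^2,\qquad R_k^2=D_k(x^*,u^*).$$

**Lemma 3.2** (a) *If $Ap=A\xi$, then*
$$D_{k+1}(p,0)\le D_k(p,0)+2h\big(\Phi(p)-\Phi(x^{[k+1]})+C\chi\mu\big).$$

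(b) *We have $R_k^2-R_{k+1}^2\ge\frac c\rho\min\{R_{k+1}^2/\chi^2,\ \mu R_{k+1}\}$. If $\mathrm{sign}(x^{[k+1]})=\mathrm{sign}(x^*)$, the minimum can be replaced by its first term.*

**Proof.** Consider ADMM, and write $\Delta x=x^+-x$ and $\Delta u=u^+-u$. The updates give

$$\bar x=x^++\Delta u,\qquad \nabla f(\bar x)=-\rho(u^++\Delta x),\qquad \rho u^+\in\lambda\,\partial\|x^+\|_1 .$$

The last inclusion also holds at the start, so $\langle\Delta x,\Delta u\rangle\ge0$. Adding the two subgradient inequalities yields the usual estimate (compare [He and Yuan, 2012]):

$$f(\bar x)+\lambda\|x^+\|_1-F(p)+\rho\langle q,\Delta u\rangle+\tfrac\rho2\big(\|\Delta x\|^2+\|\Delta u\|^2\big)\le\tfrac\rho2\big(D_k(p,q)-D_{k+1}(p,q)\big).\tag{13}$$

Also, for every $y$,

$$\|Ax^+-y\|^2\le2\chi\big(\|A\bar x-y\|^2+\rho\|\Delta u\|^2\big).\tag{14}$$

For (a), take $q=0$ and $y=b$, and use $t^2/(4\chi)\ge\mu t-\chi\mu^2$.

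For (b), take $(p,q)=(x^*,u^*)$ and put $\Gamma=\frac\rho2(R_k^2-R_{k+1}^2)$. Then (13) reads

$$\tfrac12\|A(\bar x-x^*)\|^2+B(x^+)+\tfrac\rho2\big(\|\Delta x\|^2+\|\Delta u\|^2\big)\le\Gamma .$$

By (14), $\|A(x^+-x^*)\|^2\le4\chi\Gamma$. The identity $u^+-u^*=-\Delta x-A^TA(\bar x-x^*)/\rho$ gives $\|u^+-u^*\|^2\le8\chi^2\Gamma$. Hence (8) yields

$$R_{k+1}\le C\big(\chi\sqrt\Gamma+B(x^+)/\mu\big),\qquad B(x^+)\le\Gamma .$$

This proves (b). For ISTA the same steps apply, starting from (4) and (7). □

**Theorem 3.3** *Assume (3) and (12). ISTA and ADMM satisfy the following.*

(a) *$\displaystyle\sup_{k\ge0}\|x^{[k]}-X(k\mu/\rho)\|\to0$.*

(b) *If $\delta\to0$ and $\mu\chi^2\log(1/\delta)\to0$, then $K(\delta)=(1+o(1))\,T\rho/\mu$.*

(c) *If (9) holds and $\mu\chi^2\log(n/\lambda)\to0$, then $K_{\rm fin}=(1+o(1))\,T\rho/\mu$.*

**Proof.** (a) The argument is a discrete form of the stability of convex gradient flows under variational convergence [Attouch, 1984]. The iterates are bounded because $R_k$ is nonincreasing.

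Fix a small $\omega>0$ and round it up to a multiple of $h$. Lift the points $X(j\omega)$, $0\le j\le\lceil T/\omega\rceil$, by Lemma 2.4(b). Let $P(t)$ be the piecewise linear interpolant of the lifts. Then $AP(t)=A\xi$ and, by convexity,

$$\|P(t)-X(t)\|\le\omega+o(1),\qquad \Phi(P(t))\le V(X(t))+C\omega+o(1).$$

For bounded $x$, Lemmas 2.4(a) and 3.1 give

$$\Phi(x)\ge V(X(t'))-\langle\dot X(t'),x-X(t')\rangle-o(1).$$

Average this over $t'$ in an interpolation interval. The average of $\dot X$ there is $\dot P+o(1)$. Writing $P_k=P(kh)$, we obtain

$$h\big(\Phi(P_k)-\Phi(x)\big)\le\langle P_{k+1}-P_k,\,x-P_k\rangle+h(C\omega+o(1)).$$

Take $x=x^{[k+1]}$ and apply Lemma 3.2(a) with $p=P_k$. The inner product cancels against the one in

$$D_{k+1}(P_{k+1},0)=D_{k+1}(P_k,0)-2\langle P_{k+1}-P_k,\,x^{[k+1]}-P_k\rangle+O(h^2).$$

What remains is

$$D_{k+1}(P_{k+1},0)\le D_k(P_k,0)+h(C\omega+o(1)).$$

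Since $D_0(P_0,0)=o(1)$ and $T\le2/\eta$, we get $D_k(P_k,0)\le C\omega+o(1)$ up to the last node. From there on $X=\xi=x^*+o(1)$, and $R_k$ is nonincreasing. As $\omega$ is arbitrary, this proves (a). It also shows that $R_{\lceil T/h\rceil}=o(1)$.

(b) The lower bound follows from (a) and Lemma 3.1. By Lemma 3.2(b), reducing $R_k$ from $R$ to $R/2$ takes at most $C\rho(\chi^2+R/\mu)$ iterations. Summing over successive halvings, we find that $R_k\le\delta$ once

$$k\ge(T+o(1))/h+C\rho\chi^2\log(1/\delta).$$

The last term is $o(1/h)$.

(c) The vector being shrunk is $x^{[k]}-\nabla f(x^{[k]})/L$ for ISTA and $x^{[k]}+u^{[k]}$ for ADMM. In both cases it is within $\sqrt2R_k$ of $x^*+A^Tr^*/\rho$. By Lemma 2.3, every entry of the latter vector is at distance at least $\delta_*/L$ from $\pm\lambda/\rho$. So the flags are final once $R_k\le\delta_*/(2L)$, and the upper bound follows as in (b).

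Conversely, after iteration $K_{\rm fin}$, Lemma 3.2(b) shows that $R_k$ halves every $C\rho\chi^2=o(1/h)$ iterations. If $K_{\rm fin}\le(T-\omega)/h$ for a fixed $\omega>0$, the error at time $kh=T-\omega/2+o(1)$ would be $o(1)$. This contradicts (a) and Lemma 3.1. □

Formula (2) follows from (c) and the case of equality in (11).

### 3.3 FISTA

In this subsection $h=\sqrt{\mu/L}$. Apply (4) at $p=(1-\alpha)x^{[k]}+\alpha P$, where $\alpha\in[0,1]$ and $P$ is arbitrary. By convexity,

$$\begin{aligned}\mathcal F(x^{[k+1]})\le{}&(1-\alpha)\mathcal F(x^{[k]})+\alpha\mathcal F(P)+\frac1{2h^2}\big\|\tau^{[k]}(x^{[k]}-x^{[k-1]})+\alpha(x^{[k]}-P)\big\|^2\\&-\frac1{2h^2}\big\|x^{[k+1]}-x^{[k]}+\alpha(x^{[k]}-P)\big\|^2.\end{aligned}\tag{15}$$

We use the elementary facts $k/2\le t^{[k]}\le k$ and $\tau^{[k]}=1-3/k+o(1/k)$. Let $p_0$ be a lift of $0$. Thus $Ap_0=A\xi$, $\|p_0\|=o(1)$ and $\|p_0\|_1\le(1+o(1))\gamma$.

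**Lemma 3.4** *The FISTA iterates are bounded. If $kh\to t>0$, then*

$$\max_{j\le k}\|x^{[j]}\|\le Ct^2+o(1),\qquad \frac{\|x^{[k]}-x^{[k-1]}\|}h\le Ct+o(1),$$

*and $\mathcal F(x^{[k]})\le\min\{V(0),\,2/t^2\}+o(1)$.*

**Proof.** Put $z^{[k]}=x^{[k-1]}+t^{[k]}(x^{[k]}-x^{[k-1]})$. Take $\alpha=1/t^{[k+1]}$ in (15), multiply by $2(ht^{[k+1]})^2$, and telescope as in [Beck and Teboulle, 2009]:

$$2(ht^{[k]})^2\big(\mathcal F(x^{[k]})-\mathcal F(P)\big)+\|z^{[k]}-P\|^2\le\|P\|^2.\tag{16}$$

The point $x^{[k]}$ is a convex combination of $z^{[1]},\dots,z^{[k]}$. The choice $P=x^*$ gives boundedness and the bound $2/t^2$. The choice $P=p_0$ gives the bound $V(0)$.

By Lemma 2.4, $\mathcal F(x)-\mathcal F(p_0)\ge-2\|x\|-o(1)$. So (16) with $P=p_0$ shows that $M=\max_{j\le k}\|z^{[j]}\|$ satisfies $M^2\le4t^2M+o(1)$. Thus $M\le4t^2+o(1)$. Finally, $\|x^{[k]}-x^{[k-1]}\|\le2M/t^{[k]}$. □

We call the signals *balanced* if, for a constant $a\in[0,1)$,

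$$\|\mathrm{sign}(\xi)/\gamma-a\xi\|\to0 .$$

Arbitrary signals with $\theta\to0$ are balanced, with $a=0$. So are signals whose nonzeros have equal magnitude, if $\theta\to a^2$. The rest of this subsection concerns balanced signals.

Let $W(v)=|v|-av$ and $\zeta=\xi-p_0$, so that $A\zeta=0$ and $\|\zeta-\xi\|=o(1)$. Uniformly for bounded $x\in\mathbb R^n$ and $v\in\mathbb R$, Lemma 2.4 gives

$$\mathcal F(x)\ge W(\langle\zeta,\xi-x\rangle)-o(1),\qquad \mathcal F(\xi-v\zeta)\le W(v)+2a(v-1)_++o(1).\tag{17}$$

The first inequality uses $\|x_S\|_1\ge\langle\mathrm{sign}(\xi),x\rangle$. The second uses $\xi-v\zeta=(1-v)\xi+vp_0$ and $\|\xi\|_1/\gamma\to a$.

Define $T_0=0$ and

$$T_{i+1}^2=T_i^2+\frac8{1-(-1)^ia},\qquad y(t)=(-1)^i\,\frac{(t^2-T_i^2)(T_{i+1}^2-t^2)}{t^2\,(T_{i+1}^2-T_i^2)}\quad\text{on }[T_i,T_{i+1}].\tag{18}$$

On $[0,T_1]$ this is $y=1-t^2/T_1^2$. Direct differentiation shows that $y$ is $C^1$, that $\dot y(T_i)=2(-1)^i/T_i$ for $i\ge1$, and that on $[T_i,T_{i+1}]$,

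$$\ddot y+\frac3t\dot y=-\sigma,\qquad \sigma=(-1)^i-a.\tag{19}$$

This is the equation of [Su *et al.*, 2016] for the potential $W$. That paper also considers the example $|v|$. On each interval, $t^2W(y(t))$ has maximum 2, attained at $t^2=(T_i^2+T_{i+1}^2)/2$. In particular $y\le1/4$ after $T_1$.

FISTA is not nonexpansive, and coordinates outside $S$ could carry kinetic energy while remaining small. We control this by comparing the iterate with a point slightly ahead on the limit path.

Fix $i$, and use the formula for $[T_i,T_{i+1}]$ also just outside that interval. Put

$$Y_k=\xi-y(kh)\zeta,\qquad d_k=x^{[k]}-Y_k,\qquad \dot d_k=(d_k-d_{k-1})/h,$$

$$\Psi(x)=\mathcal F(x)-\sigma\langle\zeta,\xi-x\rangle,\qquad \mathcal H_k=|\Psi(x^{[k]})|+\|\dot d_k\|^2+\frac{\|d_{k-1}\|^2}{kh}.$$

By (17), $\Psi\ge-o(1)$ on bounded sets, and $\Psi(\xi-v\zeta)\le Q(v)+o(1)$, where

$$Q(v)=|v|-(-1)^iv+2a(v-1)_+ .$$

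**Lemma 3.5** *Fix $\beta>0$ and $[t',t'']\subset[T_i,T_{i+1}]$ with $t'>0$. Let $k'=\lfloor t'/h\rfloor$. Then*

$$\max_{k'\le k\le t''/h}\mathcal H_k\le C'\Big(\mathcal H_{k'}+\int_{t'}^{t''}Q(y+\dot y/\beta)\,dt\Big)+o(1),$$

*where $C'$ depends only on $\beta$, $i$ and $a$.*

**Proof.** In (15), take $\alpha=\beta h$ and $P=Y_k+(Y_{k+1}-Y_k)/\alpha$. Then $\Psi(P)\le Q(y+\dot y/\beta)+o(1)$, evaluated at $t=kh$. By (19),

$$Y_{k+1}-Y_k-\tau^{[k]}(Y_k-Y_{k-1})=h^2\sigma\zeta+o(h^2).$$

Put $g_k=\dot d_k+\beta d_{k-1}-h\sigma\zeta$. The two vectors inside the norms in (15), divided by $h$, are

$$\tilde g=g_k+(\alpha+\tau^{[k]}-1)\dot d_k+o(h)\qquad\text{and}\qquad g_{k+1}+h\sigma\zeta .$$

Replacing $\mathcal F$ by $\Psi$ adds $h\sigma\langle\zeta,\,g_{k+1}+h\sigma\zeta\rangle$ to the right side of (15). This cancels the cross term in the second norm, and so

$$\Psi(x^{[k+1]})+\tfrac12\|g_{k+1}\|^2\le(1-\alpha)\Psi(x^{[k]})+\alpha\Psi(P)+\tfrac12\|\tilde g\|^2+O(h^2).$$

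We have $\alpha+\tau^{[k]}-1=h(\beta-3/t)+o(h)$ and $\dot d_k=g_k-\beta d_{k-1}+O(h)$. For the term containing $3/t$ we use $-\langle g,g-\beta d\rangle\le\beta^2\|d\|^2/4$. Since $t\le T_{i+1}$ and $d_{k-1}$ is bounded, this gives

$$\tfrac12\|\tilde g\|^2\le\tfrac12\|g_k\|^2+C'h\big(\|g_k\|^2+\|d_{k-1}\|^2/t\big)+o(h).$$

By the Cauchy–Schwarz inequality, $\|d_k\|^2/(t+h)\le\|d_{k-1}\|^2/t+h\|\dot d_k\|^2$. Now set

$$H_k=\Psi(x^{[k]})+\tfrac12\|g_k\|^2+\|d_{k-1}\|^2/(kh).$$

Adding the estimates and using $\Psi\ge-o(1)$, we get

$$H_{k+1}\le(1+C'h)H_k+\beta h\,Q(y+\dot y/\beta)+o(h).$$

Each of $H_k$ and $\mathcal H_k$ is bounded by $C'$ times the other, plus $o(1)$. The discrete Gronwall inequality finishes the proof. □

**Theorem 3.6** *Assume (3), and let the signals be balanced. For every fixed $t>0$, FISTA satisfies*

$$\max_{kh\le t}\big\|x^{[k]}-(1-y(kh))\,\xi\big\|\to0,\qquad h=\sqrt{\mu/L},$$

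*and $\mathcal F(x^{[k]})\to W(y(t))$ when $kh\to t$. In particular:*

(a) *For every fixed $i\ge1$, FISTA passes within $o(1)$ of $x^*$ at iteration $\lfloor T_i/h\rfloor$ and then moves away again. Moreover $hK_{\rm fin}\to\infty$.*

(b) *For every fixed $i\ge0$, if $(kh)^2\to(T_i^2+T_{i+1}^2)/2$, then*

$$F(x^{[k]})-F^*=(1+o(1))\,\frac{2L\|x^{[0]}-x^*\|^2}{(k+1)^2}.$$

**Proof.** We show by induction on $i$ that $\mathcal H_k=o(1)$ uniformly on $[T_i,T_{i+1}]$, excluding an arbitrary neighborhood of $0$.

Fix a small $\omega>0$. If $\beta$ is large, then on $[T_i,T_{i+1}-\omega]$ the number $v=y+\dot y/\beta$ satisfies $(-1)^iv\ge0$ and $v\le1$. Here we use $(-1)^i\dot y(T_i)>0$ if $i\ge1$, and $\dot y\le0$ if $i=0$. So $Q(v)=0$ on this interval.

For $i=0$, Lemma 3.4 and $V(0)=1-a+o(1)$ give $\mathcal H_{k'}\le Ct'^2+o(1)$ for every small $t'>0$. Apply Lemma 3.5 and let $t'\to0$, noting that $C'$ does not depend on $t'$.

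For $i\ge1$, the induction hypothesis gives $\mathcal H_{k'}=o(1)$ at $t'=T_i$. Indeed, changing from one interval's definitions to the next changes $d_{k'-1}$ and $\dot d_{k'}$ by $O(h)$. It changes $\Psi$ by $2|\langle\zeta,\xi-x^{[k']}\rangle|=o(1)$. Lemma 3.5 applies again.

In both cases, $\mathcal H_k=o(1)$ up to time $T_{i+1}-\omega$. On the remaining interval of length $\omega$, use Lemma 3.5 with $\beta=1$. It gives $\mathcal H_k\le C''\omega+o(1)$, with $C''$ independent of $\omega$. Letting $\omega\to0$ completes the induction.

The two limits in the theorem follow, with Lemma 3.4 covering times near $0$. Part (b) follows from $t^2W(y(t))=2$ and $\|x^*\|\to1$.

For (a), suppose that $kh\to t>0$ and $\mathrm{sign}(x^{[k]})=\mathrm{sign}(x^*)$. Then (7) and (8) give $\|x^{[k]}-x^*\|=O(\sqrt\mu)$, which forces $y(t)=0$. Since $y(t)\ne0$ for arbitrarily large $t$, we conclude that $hK_{\rm fin}\to\infty$. □

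The fraction in (b) is the worst-case bound of [Beck and Teboulle, 2009]. It is thus attained, repeatedly, on typical random instances.

## 4 Stagnation of CD

### 4.1 Number of Passes

Consider one pass from $x$ to $x^+=x+\Delta$. Let $r_0=b-Ax$ and $r_j=r_{j-1}-A_j\Delta_j$. Exact minimization means that $A_j^Tr_j=\lambda\nu_j$ with $\nu_j\in\partial|x_j^+|$. Therefore

$$A^Tr_0=\lambda\nu+\Lambda\Delta,\qquad U\Delta=\lambda\nu-A^Tr_n\in\partial F(x^+).\tag{20}$$

Summing the decreases of the individual steps gives

$$D:=F(x)-F(x^+)=\sum_j\Big(\tfrac12\|A_j\|^2\Delta_j^2+\lambda\big(|x_j|-\nu_jx_j\big)\Big).\tag{21}$$

Put $G^+=F(x^+)-F^*$. By (20) and Lemma 2.1(e),

$$G^+\le C\,|||\Delta|||\;|||x^+-x^*|||.\tag{22}$$

The decrease $D$ controls $\|\Delta\|$, whereas (22) involves $\|\Delta\|_1$ as well. The next lemma closes this gap. It shows that a pass with small decrease cannot have many coordinates near the threshold.

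**Lemma 4.1** *From every $x$, one pass of CD satisfies $D\ge c\,\ell^{-5}\min\{G^+,\mu^2\}$.*

**Proof.** We may assume $D\le c_2\mu^2\ell^{-5}$, with a small constant $c_2$ chosen below. Put $\kappa=1/\ell$ and $N=\lceil(200(1+C_0)\ell)^2m\rceil$.

Call $j$ *tight* if $|\nu_j|>1-\kappa$. If $j$ is not tight, then $x_j^+=0$, and its term in (21) is at least $\kappa\lambda|\Delta_j|$. So any index set $I$ with at most $N$ tight indices satisfies

$$|||\Delta_I|||\le C\Big(1+\frac{\sqrt N}\gamma\Big)\sqrt D+\frac D{\kappa\mu}\le C\ell^{3/2}\sqrt D\le C\sqrt{c_2}\,\kappa\mu.\tag{23}$$

We claim that fewer than $N$ indices are tight. If not, let $I=\{1,\dots,M\}$ contain exactly $N$ of them. Since $\Lambda$ is lower triangular, (20) gives $A_I^Tr_0=\lambda\nu_I+q$ with $q=\Lambda_{II}\Delta_I$.

For $c_2$ small, (23) and Lemma 2.1(e) give $\langle p,q\rangle\le\kappa\mu\|p\|+\kappa\lambda\|p\|_1$ for all $p$. The choice $p=\mathrm{Shr}_{\kappa\lambda}(q)$ shows that $\|\mathrm{Shr}_{\kappa\lambda}(q)\|\le\kappa\mu$. Thus $q$ is a vector with entries bounded by $\kappa\lambda$ plus a vector of norm at most $\kappa\mu$. Consequently

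$$\|\mathrm{Shr}_{(1+\kappa)\lambda}(A_I^Tr_0)\|\le\kappa\mu,\qquad \|\mathrm{Shr}_{(1-3\kappa)\lambda}(A_I^Tr_0)\|\ge\kappa\lambda\sqrt N-\kappa\mu .$$

In particular $r_0\ne0$. Put $t=\lambda\sqrt m/\|r_0\|$, and note that $\kappa\mu/\|r_0\|\le t$. Dividing by $\|r_0\|$ and using Lemma 2.1(b), we get

$$\sqrt{M\psi((1+\kappa)t)/m}\le t+C_0,\tag{24}$$

$$\sqrt{M\psi((1-3\kappa)t)/m}\ge200(1+C_0)t-t-C_0.\tag{25}$$

Since $M/m\ge N/m\to\infty$, (24) forces $t\ge1$. The right side of (25) is then at least 199 times that of (24). It is also at least 1, so $\psi((1-3\kappa)t)\ge m/n$, and (5) gives $t^2\le(2+o(1))\ell$. By (5) again, the ratio of the two left sides is at most

$$\exp\big(2\kappa t((1+\kappa)t+2)\big)\le e^5<199 .$$

This contradiction proves the claim.

So (23) holds for the whole index set, and $|||\Delta|||\le C\ell^{3/2}\sqrt D$. On the other hand, (22), (7) and (8) give $G^+\le C|||\Delta|||\big(\sqrt{G^+}+G^+/\mu\big)$. Hence $|||\Delta|||\ge c\min\{\sqrt{G^+},\mu\}$, and the lemma follows. □

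**Lemma 4.2** *After $C\log(1/\mu)$ passes from zero, $F\le C\mu\sqrt\ell$.*

**Proof.** Divide the columns into intervals $J$ with lengths between $C_1m$ and $2C_1m$. Let $r$ and $r'$ be the residuals before and after CD processes one of them. As in (20), $A_J^Tr=\lambda\nu_J+\Lambda_{JJ}\Delta_J$. Lemma 2.1(b) with $t=0$, Lemma 2.1(e) and (21) give

$$\|r\|\le\|A_J^Tr\|\le C\lambda\sqrt m+C\|\Delta_J\|,\qquad \|r\|^2-\|r'\|^2\ge c\|\Delta_J\|^2-C\lambda\sqrt m\,\|\Delta_J\|.$$

Hence there is a constant $C_2$ such that, whenever $\|r\|\ge C_2\lambda\sqrt m$, we have $\|\Delta_J\|\ge c\|r\|$ and $\|r\|^2-\|r'\|^2\ge c\|\Delta_J\|^2$.

While this condition holds, the residual decreases geometrically from $\|b\|\le C$, and the norms $\|\Delta_J\|$ have a bounded sum. Since $\lambda\sqrt m=\mu\sqrt{2\ell}$, the condition fails within $C\log(1/\mu)$ intervals. At that moment $\|x\|_1\le C\sqrt m$ and $\|r\|\le\min\{C,C_2\lambda\sqrt m\}$. So $F\le C\lambda\sqrt m$, and CD never increases $F$. □

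For the lower bound we assume that the signal is not concentrated at the ends of the sweep. Let $I_1$ and $I_2$ be the first and last $\lceil n/\ell\rceil$ indices. The assumption is

$$\|\xi_{I_1\cup I_2}\|\to0.\tag{26}$$

If the cyclic order is drawn once at random, the expected square of this norm is $O(1/\ell)$, so (26) holds in probability.

**Theorem 4.3** *Assume (3). CD satisfies the following.*

(a) *For $0<\delta<1$, we have $K(\delta)\le C\ell^5\big(\sqrt\ell/\mu+\log(1/\delta)\big)$.*

(b) *Under (26), $|||x^{[k]}-x^*|||\ge c$ and $F(x^{[k]})-F^*\ge c\mu$ for all $k\le1/(3\mu)$.*

(c) *If (9) and (26) hold and $\mu\log(n/\lambda)\to0$, then $1/(4\mu)\le K_{\rm fin}\le\ell^6/\mu$.*

**Proof.** (a) By Lemmas 4.1 and 4.2, the gap $G=F-F^*$ falls below $\mu^2$ within $C\ell^{11/2}/\mu$ passes. After that, each pass divides it by at least $1+c\ell^{-5}$, and (8) gives $\|x-x^*\|\le C\sqrt G$.

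(b) Sum the first identity in (20) over $k$ passes, and pair it with any $p$ such that $Ap=0$. This gives

$$|p^T\Lambda x^{[k]}|\le k\lambda\|p\|_1.$$

Let $\xi'=\xi-\xi_{I_1\cup I_2}$. By Lemma 2.1(d), choose $p_1$ and $p_2$ supported on $I_1$ and $I_2$ with $Ap_1=Ap_2=A\xi'$. Then $p=p_2-p_1$ satisfies $Ap=0$, $\|p\|_1\le(2+o(1))\gamma$ and $|||p|||\le C$. The support of $\xi'$ lies after $I_1$ and before $I_2$, so

$$p^T\Lambda\xi'=p_2^TA^TA\xi'=\|A\xi'\|^2=1+o(1).$$

By Lemma 2.1(e),

$$1-o(1)\le(2+o(1))k\mu+C\,|||x^{[k]}-\xi'|||.$$

Since $|||\xi'-x^*|||=o(1)$, the first claim follows. The second follows from (7) and (8).

(c) Suppose that $G\le c\delta_*^2$ at the start of a pass. By (7) and (8), all intermediate iterates and residuals are within $C\sqrt G$ of $x^*$ and $r^*$. By Lemma 2.3, every coordinate then receives its final sign. The proof of (a) now gives the upper bound.

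After pass $K_{\rm fin}$, the step $\Delta$ has at most $2\gamma^2$ nonzeros, so $|||\Delta|||\le C\sqrt D$. Also $B(x^+)=0$, so $|||x^+-x^*|||\le C\sqrt{G^+}$. By (22), $G^+\le CD$. Thus the gap, which is at most $F(0)\le C$, contracts by a constant factor in each pass. After a bounded number of further passes, $|||x-x^*|||$ is below the constant in (b). Hence $K_{\rm fin}\ge1/(3\mu)-C$. □

### 4.2 Comparison with ISTA and FISTA

An iteration of ISTA or FISTA and a pass of CD each cost $O(mn)$ operations. Theorems 3.3(c) and 4.3(c) therefore give a direct comparison.

**Corollary 4.4** *Under the assumptions of Theorem 4.3(c),*

$$c\,\frac{n/m}{\log^6(n/m)}\;\le\;\frac{K_{\rm fin}^{\rm ISTA}}{K_{\rm fin}^{\rm CD}}\;\le\;C\,\frac nm .$$

The advantage of CD, which [Tao *et al.*, 2015] explained in the final regime, is thus present during the stagnation as well.

The comparison with FISTA depends on $\lambda$. Assume (3) and (26), fix a small $\varepsilon>0$, and count the iterations until the gap stays below $\varepsilon\mu$. By Lemma 3.4 and (8), the count for FISTA has order $\sqrt{L/\mu}$, whether or not the signal is balanced. By Theorem 4.3 and its proof, the count for CD lies between $1/(3\mu)$ and $\ell^6/\mu$. So CD is faster when $\mu\gg\ell^{12}m/n$, and FISTA is faster when $\mu\ll m/n$.

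## 5 Numerical Examples

The predicted dependence on $\lambda$ can be read from the counts in Table 1 of [Tao *et al.*, 2015]. We rescale their entries for the two sparser settings. Each cell lists the values for $\lambda=0.3,\ 1,\ 5$, in their normalization.

| Quantity | $(m,n,s)=(64,512,7)$ | $(m,n,s)=(128,1024,10)$ |
|---|---|---|
| ISTA, $\lambda K_{\rm fin}$ | 2025, 2062, 2190 | 2782, 2823, 2980 |
| ADMM, $\lambda K_{\rm fin}$ | 213, 216, 220 | 149, 151, 165 |
| CD, $\lambda K_{\rm fin}$ | 118, 119, 125 | 113, 114, 120 |
| FISTA, $\sqrt\lambda\,K_{\rm fin}$ | 220, 226, 188 | 278, 245, 221 |

The first three rows are nearly constant while $\lambda$ varies by a factor of about 17. FISTA is close to the time scale $\lambda^{-1/2}$.

These two settings have $\theta\approx0.45$ and $0.32$. The other two settings in that table have $\theta\approx0.91$ and $0.81$, close to the pole of (2). There the counts are larger, ISTA reaches the iteration limit in three of six runs, and the products stay nearly constant for CD but not for ADMM. The ratio $n/m=8$ is far from our limit, and the signal amplitudes and $\rho$ are not reported. These data therefore test the scaling in $\lambda$ but not the constants.

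## 6 Conclusion

For very flat Gaussian matrices, the stagnation of proximal methods on the LASSO problem is governed by the function $\|x-\xi\|+\|x\|_1/\gamma$ on the support of the signal. ISTA and ADMM follow its gradient flow, and they enter their final regimes when that flow stops. For balanced signals FISTA follows the corresponding inertial flow and overshoots at explicit times. CD gains a factor $n/m$ over ISTA, up to logarithms.

Three questions remain open: the exact trajectory of FISTA for unbalanced signals, the logarithmic gap for CD, and the leading constants when $n/m$ stays bounded.
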